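# Causal query in a table of adjusted effects: a tight cubic bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When the confounders of a treatment are unknown, a causal query is often answered by a table of adjusted effects, one for each of the $2^k$ subsets of $k$ pretreatment covariates. With hidden variables, the existing guarantee is that some row is correct if the causal graph is amenable. This paper asks how many rows can be ruled out by a reader who sees only the table. We first determine all tables that a graph can produce: apart from the ties forced by the graph, the entries are arbitrary, even for faithful distributions. We then prove that the ties exclude almost every value. If the graph over the tabulated variables is amenable and no tie is accidental, at most $k^3$ values of the causal effect are compatible with the table. The exponent is optimal, since some tables are compatible with $\lfloor k/7\rfloor^3$ values. We also give conditions under which the list shrinks to $k$ values, and to the most frequent entry.

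## 1 Introduction

An analyst who does not know which variables to adjust for can report every choice. Suppose an epidemiologist publishes the adjusted effect of an exposure for all subsets of thirty baseline variables, but cannot release the patient records. Her readers receive about a billion numbers and no causal graph. They would like to know which of the numbers could be the causal effect.

Such a table is built by the DICE algorithm of Cheng et al. [1], who call it the Adjustment Set-Causal Effect Table (ASCET). They prove that it contains the causal effect when the covariates precede the treatment and the maximal ancestral graph (MAG) is amenable. To shorten the answer, they discard covariates of low sensitivity and report the most frequent remaining value. Tables over all subsets of controls are also used in model robustness analysis [2].

In this paper we treat the table itself as the data, and ask for the set of causal effects compatible with it.

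The closest earlier work is that of Pearl and Paz [3], who characterise the pairs of rows that a given graph forces to be equal. They do not determine the joint constraints on the rows, or which rows can be correct when the graph is unknown. Pearl's Simpson machine [4] is a particular graph in which the sign alternates along one chain of subsets. Su and Henckel [5] test the equalities implied by a proposed graph, and Okubo [6] interprets the table under several proposed graphs. Ghosh and Rothenhäusler [7] assume only that some candidate set is valid, and obtain one answer by changing the target population.

With access to the joint distribution, a valid set can be found by the independence tests of Entner et al. [8] and their later refinements [9, 10]. These methods distinguish a covariate that is independent of the outcome from one that is independent of the treatment. The table hides this distinction, because adding either covariate leaves the entry unchanged. It may therefore contain exponentially many groups of tied rows, only one of which is correct.

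The contributions are as follows.

- We show that the tables of any graph fill the whole linear space defined by the Pearl–Paz equalities (Theorem 1).
- We show that the largest number of causal effects compatible with one table is $\Theta(k^3)$, with no restriction on the hidden variables (Theorem 2). To our knowledge, no subexponential bound was known.
- We give an algorithm that returns at most $k$ values when amenability is certified by a neighbour of the treatment, and a condition under which the most frequent entry is correct (Theorems 3 and 4).

All results concern population values.

## 2 Preliminaries

### 2.1 Notation and separation

Let $G$ be a causal DAG with a binary treatment $W$, a real outcome $Y$ and a set $C$ of $k\ge1$ tabulated covariates. All other nodes count as hidden. We express the pretreatment assumption by requiring that $Y$ is the only child of $W$ and has no children. We write $Z+x$ and $Z-x$ for adding and removing a node, and $\perp$ for d-separation.

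Every node is its own ancestor. The *closure* $\mathrm{cl}(R)$ is the set of covariates that are ancestors of $R+W$. A set $R\subseteq C$ is *closed* if $\mathrm{cl}(R)=R$.

For $A\subseteq C$, let $G[A]$ be the latent projection of $G$ onto $A+W$ [11]. It has an edge $a\to b$ when $G$ has a directed path from $a$ to $b$ with interior outside $A+W$. It has $a\leftrightarrow b$ when some node outside $A+W$ has such paths to both. Projection preserves ancestry and separation. If $A$ is closed, $G[A]$ is an induced subgraph of $G[C]$. In our constructions, $a\leftrightarrow b$ stands for a hidden parent of $a$ and $b$ alone.

The *pruned graph* of a query $(a,b\mid Z)$ keeps the ancestors of $Z+a+b$ and deletes the directed edges leaving $Z$. Then $a\perp b\mid Z$ if and only if $a$ and $b$ are disconnected in it [12]. The same test applies in a projection.

A *link* to $x$ is a path in $G[C]$ from $W$ to $x$ whose edges are bidirected, except that the last may be a directed edge leaving $x$. We ignore $W$ when saying that a path lies in a set of covariates. The pruning test gives three facts.

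- **(P1)** If $a\perp b\mid Z$, this remains true when ancestors of $Z+a+b$, other than $a$ and $b$, are added to $Z$.
- **(P2)** If $W\perp x\mid Z$ and $R$ is a closed set containing $x$, then $W\perp x\mid Z\cap R$.
- **(P3)** A link to $x$ lying in $\mathrm{cl}(Z+x)$ implies $W\not\perp x\mid Z$. The converse holds if $Z+x$ is closed.

We also use the graphoid axioms, composition, and *weak transitivity* [13]: if $a\perp b\mid Z$ and $a\perp b\mid Z+x$, then $a\perp x\mid Z$ or $x\perp b\mid Z$. Finally, for fixed finite state spaces, almost every parameter choice gives a distribution faithful to $G$ [14].

### 2.2 Adjustment sets and the table

A *model* is a causal Bayesian network on $G$ with treatment probabilities strictly between 0 and 1, in which the expectations below exist. Its causal effect is $\mathbb E(Y\mid do(W=1))-\mathbb E(Y\mid do(W=0))$. Its *table* is

$$\theta(Z)=\mathbb E\big[\mathbb E(Y\mid W=1,Z)-\mathbb E(Y\mid W=0,Z)\big],\qquad Z\subseteq C.$$

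A set $Z$ is *valid* if it separates $W$ and $Y$ once $W\to Y$ is removed. In that case $\theta(Z)$ is the causal effect.

The *boundary* $\partial Z$ is the unique minimal $B\subseteq Z$ with $W\perp Z\setminus B\mid B$. By contraction, composition and weak union, $Z$ is valid if and only if $\partial Z$ is.

**Definition 2.1 (Classes [3]).** Two sets are in the same *class* if both are valid or they have the same boundary.

**Lemma 1 (after [3]).** The table is constant on classes. Every invalid class is an interval $[B,T]=\{Z:B\subseteq Z\subseteq T\}$. For $x\notin Z$, the sets $Z$ and $Z+x$ share a class if and only if both are valid or $W\perp x\mid Z$.

*Proof.* The first claim is the sufficiency part of [3, Theorem 2]. By composition, the sets with boundary $B$ form the interval with $T=B\cup\{x\notin B:W\perp x\mid B\}$. By contraction and weak union, $\partial(Z+x)=\partial Z$ if and only if $W\perp x\mid Z$. ∎

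**Definition 2.2 (Amenability [15, 16]).** Consider the MAG of $G$ over $C+W+Y$. A *witness* is a node not adjacent to $Y$ that has an edge into $W$, or a collider path into $W$ whose interior nodes are parents of $Y$. The graph is *amenable* if it has a witness.

The next lemma is the graphical fact behind the rule of Entner et al. [8].

**Lemma 2.** Let $x$ be a witness, and let $Z$ consist of the other covariates that are ancestors of $x$ or $Y$. Then $Z$ and $Z+x$ are valid, and $W\not\perp x\mid Z$.

*Proof.* The witnessing path is open given $Z$. Non-adjacent nodes of a MAG are separated by their other ancestors [17], so $x\perp Y\mid Z+W$. In the pruned graph of this query, $W$ is connected to $x$ and hence not to $Y$. The pruned graphs that test the validity of $Z$ and $Z+x$ are subgraphs of this one. ∎

## 3 The tables of a graph

We first show that the equalities of Lemma 1 are the only constraints on a table.

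**Theorem 1 (Realisation).** For every $G$, every real function on the subsets of $C$ that is constant on classes is the table of a model on $G$. The model can be chosen finite-valued, strictly positive and faithful.

*Proof.* Let $Q$ be the parents of $Y$ other than $W$, so that $Z$ is valid exactly when $W\perp Q\setminus Z\mid Z$. For a positive law of the nodes other than $Y$, define the probability vector

$$\nu_Z(q)=\sum_z P(q\mid W=1,z)P(z).$$

If $\mathbb E(Y\mid w,q)=w\mu(q)$, then $\theta(Z)=\langle\mu,\nu_Z\rangle$. In particular, $\nu_Z$ depends only on the class of $Z$. We will make the vectors of the classes linearly independent.

**1. Distinct vectors.** Give every node other than $W$ and $Y$ three states. For a boundary $B$, put $\rho_B(b)=P(W=1\mid B=b)$. This is a rational function of the parameters.

Suppose two different pairs $(B,b)$ and $(B',b')$ give the same function. Exchanging them if necessary, some $x\in B$ has $x\notin B'$ or $b_x\ne b'_x$. A permutation of the states of $x$ then moves $b$ and fixes $b'$. Identities survive relabelling of states, so $\rho_B$ agrees at two arguments differing only at $x$. Relabelling again, it agrees at any two such arguments. By [14], $W\perp x\mid B-x$, which is impossible in a boundary.

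We may thus fix a positive faithful law at which all the numbers $\rho_B(b)$ differ. For $\lambda>0$, replace each treatment probability $p$ by $(p+\lambda)/(1+\lambda)$. In terms of the original law, the new vectors are

$$\nu_B^\lambda(q)=P(q)+\sum_b P(b)\,\frac{P(q,W=1\mid b)-\rho_B(b)P(q\mid b)}{\rho_B(b)+\lambda}.$$

If $B$ is valid, all numerators vanish. Otherwise faithfulness makes one of them nonzero, giving a pole in $\lambda$ that no other class has. So for all but finitely many $\lambda$, different classes have different vectors.

**2. Independent vectors.** Suppose there are $n+1\ge2$ classes, since one class needs no argument. Take $n$ independent copies of the law. Replace each node other than $W$ by the tuple of its copies, and let $W$ be the product of the $n$ binary treatments. The new law is positive and Markov to the same graph. Conditioning on $W=1$ conditions each copy on treatment, so the new vectors are $\nu_Z^{\otimes n}$.

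These are independent by a standard argument. Fix a class, with vector $\nu$. For each of the other $n$ vectors, choose a linear functional that vanishes on it but not on $\nu$. The tensor product of these functionals vanishes on every tensor power except $\nu^{\otimes n}$.

**3. The outcome.** Keep the state spaces of Step 2, and give $Y$ more states than it has parent configurations. Almost every parameter choice has the following properties:

- the law is positive and faithful;
- the vectors of the classes are independent;
- for all states $y\ne y'$, the vectors $P(\cdot\mid w,q)$ together with $\mathbf 1_y-\mathbf 1_{y'}$ are independent.

By the second property, some $\mu$ gives the prescribed table. By the third, the real labellings $f$ with $\mathbb E(f(Y)\mid w,q)=w\mu(q)$ form a nonempty affine space on which no $f(y)-f(y')$ vanishes identically. Choose an injective $f$ in this space and relabel $Y$ by it. ∎

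## 4 Causal query in a table

### 4.1 The theorem

**Definition 4.1.** A model *explains* $\theta$ if its graph is amenable, its table is $\theta$, and different classes have different entries. A *candidate* for $\theta$ is the causal effect of a model that explains it.

The last condition excludes accidental ties and is the analogue of faithfulness for tables. By Theorem 1, it removes only finitely many hyperplanes from the space of tables of a graph. Section 5.3 shows that neither this condition nor amenability can be dropped.

**Theorem 2 (Number of candidates).** Every table on $k$ covariates has at most $k^3$ candidates. Some table has at least $\lfloor k/7\rfloor^3$, all arising from positive faithful models.

For the upper bound, we assign each candidate a signature of at most three covariates and show that no two candidates share a signature.

### 4.2 Signatures

Suppose $\theta$ has at least two candidates, and fix one explaining model for each. In all of them, the classes are the level sets of $\theta$. The valid class of each model is an invalid class of the others, so it is an interval.

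Let $G$ and $G'$ be two of the graphs, with valid classes $[B,T]$ and $[B',T']$. Primes will always refer to $G'$. Lemma 1 gives the following rule and its analogue for $G'$:

> $(\ast)$ Unless both $Z$ and $Z+x$ lie in $[B,T]$, we have $W\perp x\mid Z$ if and only if $\theta(Z)=\theta(Z+x)$.

**Lemma 3.** $G$ has a link to a node of $T\setminus B$ with interior in $B$. The set $T$ is closed in both $G$ and $G'$.

*Proof.* By (P1), $\mathrm{cl}(T)$ is valid in $G$, so it equals $T$. By Lemma 2, composition and weak union, some node of $T\setminus B$ is not separated from $W$ given $B$. Follow a path from $W$ in the corresponding pruned graph of $G[C]$, and stop at the first covariate $x$ outside $B$. This is the required link.

Put $Z=T-x$. By $(\ast)$ for $G'$, we have $W\perp' x\mid Z$. Suppose $z\in\mathrm{cl}'(T)\setminus T$. Then (P1) gives $W\perp' x\mid Z+z$, so $\theta(Z+z)=\theta(Z+z+x)$. Now $(\ast)$ gives $W\perp x\mid Z+z$, which the link contradicts. ∎

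Among the links of Lemma 3, choose $\pi$ with $\mathrm{cl}(\pi)$ minimal under inclusion, and call its endpoint $v$. Let $s_1,\dots,s_m$ be, in order from $W$, the interior nodes of $\pi$ that are not ancestors of any other node of $\pi$. Write $S$ for their set. Then $S\subseteq B$ and $\mathrm{cl}(\pi)=\mathrm{cl}(S+v)$.

**Definition 4.2.** The *signature* of $G$ is $(v,s_m,s_{m-1})$, shortened to $(v,s_1)$ if $m=1$ and to $(v)$ if $m=0$. For $m\ge1$, the *tail* is the part of $\pi$ from $s_m$ to $v$.

**Lemma 4.** Suppose $\pi$ and $\pi'$ have the same endpoint $v$, and put $A=\mathrm{cl}'(S+v)$.

(a) $G$ and $G'$ agree on whether $W\perp x\mid Z$, provided $Z+x\subseteq T$ and $B\not\subseteq Z$.

(b) $B\subseteq A\subseteq T$ and $W\perp' v\mid A-v$.

(c) For $s\in S$, both graphs have $W\perp v\mid A-v-s$, and $s$ is childless in $G[A]$.

(d) For $i<m$, both graphs have $W\perp s_m\mid A-s_m-s_i$, and $s_i$ is childless in $G'[A]$.

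*Proof.* (a) We have $W\perp' v\mid T-v$. Hence $B'\not\subseteq T$, since otherwise $\pi'$ would be open. So $(\ast)$ applies to both graphs.

(b) Lemma 3 gives $A\subseteq T$, and (P2) gives $W\perp' v\mid A-v$. In $G$, (P3) applied to $\pi$ gives $W\not\perp v\mid A-v$. The graphs disagree, so $B\subseteq A$ by (a).

(c) The set $R=\mathrm{cl}(S-s+v)$ omits $s$, so it is a proper subset of $\mathrm{cl}(\pi)$. A link to $v$ in $R$, cut at its first covariate outside $B$, would contradict the choice of $\pi$. Thus $W\perp v\mid R-v$ by (P3), and (a) transfers this to $G'$.

If $s\in\mathrm{cl}'(S-s+v)$, then $A\subseteq\mathrm{cl}'(R)$. We add $A-v-s$ to the separator by (P1) and intersect with $A$ by (P2). Otherwise $A-s$ is closed in $G'$, and we apply (P2) to (b). Either way, $W\perp' v\mid A-v-s$, and (a) transfers this to $G$. In $G$, adding $s$ destroys the separation, so $s$ is childless in $G[A]$ by (P1).

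(d) By (c), the pruned graph of $(W,s_m\mid A-s_m-s_i)$ in $G[A]$ omits $s_i$ and has only bidirected edges. A path in it from $W$ to $s_m$, followed by the tail, would contradict $W\perp v\mid A-v-s_i$. This proves the separation in $G$. On the other hand, $\pi$ shows $W\not\perp s_m\mid A-s_m$. Both statements transfer to $G'$, where (P1) shows that $s_i$ is childless in $G'[A]$. ∎

### 4.3 The upper bound

**Lemma 5.** $G$ and $G'$ have different signatures.

*Proof.* Suppose the signatures agree. By $(\ast)$,

$$W\perp v\mid T'-v\quad\text{in }G.\tag{1}$$

If $m\le1$, then $S=S'\subseteq T'$. Since $T'$ is closed in $G$, the link $\pi$ lies in $T'$, contradicting (1).

So let $m\ge2$. Write $s=s_m$, $t=s_{m-1}$ and $E=S-s-t$. Take $A$ from Lemma 4, and set

$$K=\mathrm{cl}(\{s,t,v\}),\qquad U=A\setminus\mathrm{cl}'(K).$$

We record three facts.

- By Lemma 3, $\mathrm{cl}'(K)\subseteq T'$. Hence $A\setminus T'\subseteq U$.
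- In $G'[A]$, all descendants of a node of $U$ lie in $U$, and one of them lies in $E$.
- Every covariate on $\pi$ outside $K$ is a $G$-ancestor of a node of $E$.

Let $\Delta$ be the graph on $A-t+W$ formed by the bidirected edges of $G'[A]$ and its directed edges leaving $s$ or $v$.

**1. The nodes $W,s,v$ lie in different components of $\Delta$, and $E$ lies in the component of $W$.**

Lemma 4(c,d) gives $W\perp' v\mid A-t-v$ and $W\perp' s\mid A-t-s$. A shortest path in $\Delta$ from $W$ to $\{s,v\}$ would contradict one of these.

Next, $\pi$ and Lemma 4(a) give $W\not\perp' s\mid A-s-v$. Weak transitivity, applied to Lemma 4(b,c), yields $s\perp' v\mid A-s-v$. So $s$ and $v$ are also disconnected in $\Delta$.

For $e\in E$, the link $\pi$ and Lemma 4(a) give $W\not\perp' e\mid A-t-e$. Both $t$ and $e$ are childless in $G'[A]$, so the pruned graph of this query is contained in $\Delta$. This proves the step.

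Call the components of $s$ and $v$ respectively $D_s$ and $D_v$. For $F\subseteq U$, put $Z_F=A\setminus(F\cup\{s,t,v\})$. Let $\Delta_F$ be $\Delta$ together with the directed edges of $G'[A]$ leaving $F$. The new edges have both ends in $U$. For $\{x,y\}=\{s,v\}$, the graph $\Delta_F$ contains the pruned graphs of $(W,y\mid Z_F)$ and $(W,y\mid Z_F+x)$ in $G'[A]$. Lemma 4(a) applies to these queries because they omit $t\in B$.

**2. Neither $D_s$ nor $D_v$ meets $U$.**

Otherwise choose $u\in U\cap(D_s\cup D_v)$ with no proper $G'$-descendant in $D_s\cup D_v$. Name $\{x,y\}=\{s,v\}$ so that $u\in D_x$. Take a directed path in $G'[A]$ from $u$ to some $e\in E$, and let $F$ be its nodes other than $e$. By Lemma 4(d), $E\subseteq Z_F$.

No new edge of $\Delta_F$ touches $D_y$, so

$$W\perp' y\mid Z_F\qquad\text{and}\qquad W\perp' y\mid Z_F+x.$$

However, $W\not\perp' x\mid Z_F$. Indeed, the pruned graph joins $x$ to $u$ within $D_x$, then to $e$ along the directed path, and then to $W$ by Step 1.

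All three statements transfer to $G$, where weak transitivity gives $s\perp v\mid Z_F$. But each interior node of the tail lies in $Z_F$ or in $F$. Those in $F$ are outside $K$, so they are $G$-ancestors of $E\subseteq Z_F$. The tail therefore survives in the pruned graph of $(s,v\mid Z_F)$, a contradiction.

**3. The tail of $\pi$ lies in $T'$.**

Suppose a node $p$ of the tail is outside $T'$. Then $p\notin K$, so $G[A]$ has a directed path from $p$ to some $e\in E$. Let $F$ be its nodes other than $e$. Since $T'$ is closed in $G$, we have $F\subseteq A\setminus T'\subseteq U$.

In $G$ we have $W\not\perp v\mid Z_F+s$: follow $\pi$ to $e$, go back along the directed path to $p$, and follow the tail to $v$. In $G'$, Step 2 shows that $D_v$ is still a component of $\Delta_F$, so $W\perp' v\mid Z_F+s$. This contradicts Lemma 4(a).

**4. $G'[C]$ has a bidirected path from $W$ to $s$ lying in $T$.**

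Apply Lemma 4(c) with the graphs exchanged. It shows that $s$ is childless in $G'[A']$, where $A'=\mathrm{cl}(S'+v)\supseteq K$. Thus $s$ is not a proper $G'$-ancestor of any node of $K+W$. A child of $s$ in $G'[A]$ would therefore lie in $U\cap D_s$, which is empty by Step 2.

So $s$ is childless in $G'[A]$. Also, $W\not\perp' s\mid A-s$ by $\pi$ and Lemma 4(a). Since $A$ is closed in $G'$, (P3) gives a link to $s$ in $A\subseteq T$, and this link must be bidirected.

Finally, apply Step 4 with the graphs exchanged. It gives a bidirected path of $G[C]$ from $W$ to $s$ lying in $T'$. By Step 3, the tail continues it to $v$ within $T'$. This contradicts (1). ∎

The number of possible signatures is $k+k(k-1)+k(k-1)(k-2)\le k^3$. This proves the upper bound of Theorem 2.

### 4.4 The lower bound

Let $k=7n$; other values of $k$ are handled by adding isolated covariates. The base graph has $n$ blocks of each of three types.

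| Type | Nodes | Directed edges |
|---|---|---|
| 1 | $p,u,d$ | $p\to u\to d$ and $p\to d$ |
| 2 | $b,e$ | $b\to e$ |
| 3 | $c,v$ | $c\to v$ |

Bidirected edges join:

- $W$ to every $d$;
- every $d$ to every $e$ and every $c$;
- every $v$ to every $u$ and every $b$;
- any two nodes in different blocks of the same type.

Choose one block of each type and mark its nodes with a star. Let $T$ be the set of starred nodes, and put $B=T-v^*$. Add the two edges $e^*\leftrightarrow p^*\leftrightarrow v^*$.

**Lemma 6.** The added edges destroy the separation $W\perp v^*\mid B$ and change no other statement $W\perp x\mid Z$.

*Proof.* Let $\Gamma$ be the pruned graph of $(W,x\mid Z)$ in the base graph, and let $\Omega$ be the component of $W$. If $\Gamma$ omits $p^*$ or contains no $d$, the added edges have no effect. Otherwise every $d$, $e$ and $c$ of $\Gamma$ lies in $\Omega$, and there are two cases.

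**1.** *$p^*$ is not isolated in $\Gamma$.* Then $\Gamma$ meets two blocks of type 1, or it meets only the starred one and $p^*\notin Z$. In either case, $\Omega$ contains $p^*$ and some $u$, hence every $v$ of $\Gamma$. The added edges stay within $\Omega$ and change nothing.

**2.** *$p^*$ is isolated in $\Gamma$.* Then $p^*\in Z$, and $\Gamma$ meets no unstarred block of type 1. The answer can change only if $e^*,v^*\in\Gamma$ and $v^*\notin\Omega$. This forces $u^*,b^*,c^*\in Z$. It also excludes unstarred nodes of types 2 and 3, which would join $b^*$ to $e^*$ or $v^*$ to $c^*$. So the components of $\Gamma$ are

$$\{W,d^*,e^*,c^*\},\qquad\{p^*\},\qquad\{u^*,b^*,v^*\}.$$

A change requires $x\notin\Omega\cup Z$, so $x=v^*$. The childless nodes $d^*$ and $e^*$ of $\Gamma$ must then lie in $Z$, so $Z=B$.

Conversely, the query $(W,v^*\mid B)$ has exactly these components, and the added edges join them. ∎

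Complete the graph with $W\to Y$, with $z\to Y$ for $z\in B$, and with $z\leftrightarrow Y$ for $z\in C\setminus T$.

The sets $B$ and $T$ are valid, since $Y$ is isolated in their pruned graphs. No other set $Z$ is valid. Its pruned graph contains $d^*,e^*,c^*$ in the component of $W$, and any node of $Z\setminus T$ or $B\setminus Z$ joins that component to $Y$.

The graph is amenable. We have $v^*\perp Y\mid B+W$, and the path $v^*\leftrightarrow p^*\leftrightarrow e^*\leftrightarrow d^*\leftrightarrow W$ makes $v^*$ a witness.

By Lemmas 1 and 6, $Z$ and $Z+x$ share a class exactly when $W\perp x\mid Z$ in the base graph. All classes are intervals, so these pairs determine them. The $n^3$ choices of blocks thus give the same classes, with a different valid class for each choice. Assign distinct numbers to the classes. By Theorem 1, each of the $n^3$ graphs has a positive faithful model with this table. This completes the proof of Theorem 2. ∎

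## 5 Consequences for DICE

### 5.1 A witness adjacent to the treatment

DICE tabulates the neighbours of $W$ and $Y$ in the MAG over all observed variables. Suppose that, in this MAG, $W$ has a parent not adjacent to $Y$. The parents of $Y$ separate it from $Y$, so it remains a witness adjacent to $W$ in the MAG over $C+W+Y$. The following scan then suffices.

**Algorithm 1 (Shortlisting a table).** For each $x\in C$:

1. Collect the values $\theta(Z)$ for which $x\notin Z$ and $\theta(Z)=\theta(Z+x)$.
2. If exactly one distinct value was collected, output it.

**Theorem 3 (Adjacent witness).** Algorithm 1 outputs at most $k$ values. They include the effect of every explaining model with a witness adjacent to $W$. For each $k\ge2$, some table is explained by $k-1$ such models with different effects, in which every covariate is adjacent to $W$ or $Y$.

*Proof.* A witness $x$ adjacent to $W$ is never separated from it. By Lemma 1, every value collected for $x$ is the causal effect. By Lemma 2, at least one value is collected.

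For the lower bound, take the path $W\leftrightarrow x_0\leftrightarrow\dots\leftrightarrow x_{k-1}$, with $x_a\to x_b$ whenever $b\ge a+2$. For $1\le j<k$, put $B_j=\{x_0,\dots,x_{j-2}\}$. Then $W\perp x_j\mid Z$ holds exactly for $Z=B_j$, when $x_j$ is isolated in the pruned graph. Omitting a node of $B_j$ restores its edge to $x_j$. Including any other node brings in $x_{j-1}$ and completes the bidirected path.

Form $G_j$ by adding $W\leftrightarrow x_j$, which destroys only the separation $W\perp x_j\mid B_j$. Attach $Y$ as in Section 4.4, with $B=B_j$ and $T=B_j+x_j$. The same two observations show that the valid class is $\{B_j,B_j+x_j\}$. Also $x_j\perp Y\mid B_j+W$, so $x_j$ is a witness. All the $G_j$ have the same classes, and Theorem 1 gives a common table with distinct entries on them. ∎

**Time-complexity analysis.** Algorithm 1 makes $O(k2^k)$ comparisons, which is nearly linear in the size of the table.

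**Example.** For $k=3$, the graphs $G_1$ and $G_2$ both explain the table below. Its candidates are exactly 1 and 2.

| $Z$ | $\emptyset$ | $x_1$ | $x_0$ | $x_0x_2$ | $x_2$ | $x_0x_1$ | $x_1x_2$ | $x_0x_1x_2$ |
|---|---|---|---|---|---|---|---|---|
| $\theta(Z)$ | 1 | 1 | 2 | 2 | 3 | 4 | 5 | 6 |

### 5.2 Frequency and sensitivity

**Theorem 4 (Most frequent entry).** If a model explains $\theta$ and its MAG has no bidirected edge at $W$, then its causal effect is the unique most frequent entry of $\theta$.

*Proof.* Let $J$ be the parents of $W$ in the MAG. In an invalid class $[B,T]$, every node of $T\setminus B$ is separated from $W$ by $B$, so it lies outside $J$. Such a class has at most $2^{k-|J|}$ rows.

Since $W\perp C\setminus J\mid J$, the $2^{k-|J|}$ supersets of $J$ share a class. With no bidirected edge at $W$, a witness $x$ must belong to $J$. The valid set $Z+x$ of Lemma 2 contains $J$, so this class is the valid one. It also contains $Z$, which is not a superset of $J$. ∎

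With bidirected edges at $W$, the frequency rule can fail by an exponential margin. In Section 4.4 the valid class has two rows, while the $2^{6k/7}$ sets containing no $d$ share one invalid class.

Pruning by sensitivity can fail as well. DICE drops $x$ when the average of $|\theta(Z+x)-\theta(Z)|$ is below a threshold, set to $0.1$ in [1]. By Theorem 1, the graph $G_2$ has a faithful model whose table is 1 on its two valid rows and 0 elsewhere. Every sensitivity is at most $2^{2-k}$. For $k\ge6$, all covariates are dropped and the answer is 0, although the effect is 1. The failure persists under a small perturbation that removes the accidental ties.

### 5.3 The two assumptions

For $R\subseteq C$, join every covariate to $W$ by a bidirected edge. Put $c\to Y$ for $c\in R$ and $c\leftrightarrow Y$ for $c\notin R$. All classes are singletons, and $R$ is the only valid set. By Theorem 1, without amenability any row of any table can be the correct one.

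This can happen to DICE under its own assumptions. For nonempty $R$, add an observed parent of one node of $R$. It is a witness in the full MAG, but it is adjacent to neither $W$ nor $Y$, so DICE does not tabulate it. All $2^k-1$ nonempty rows then remain possible. The cubic bound requires the tabulated variables to retain a witness.

Accidental ties are equally harmful. Add instead a tabulated covariate $x$ whose only edge is $x\to W$. Each graph becomes amenable, with valid class $\{R,R+x\}$ and all other classes singletons. If accidental ties were allowed, all these graphs could produce any table that ignores $x$, leaving exponentially many effects.

## 6 Conclusion

A causal graph constrains its table of adjusted effects only through ties. Under amenability, and when no tie is accidental, these ties reduce $2^k$ rows to at most $k^3$ possible causal effects, and the exponent cannot be lowered. The list has at most $k$ values when a witness is known to be adjacent to the treatment. It has one value when the treatment is known to have no bidirected edge.

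The general list can be computed by enumerating the finitely many MAGs on $C+W+Y$, but we do not know whether this can be done in time polynomial in the size of the table. The best constant in Theorem 2 is also open. Applying the results to estimated tables would require tests for the ties, which we have not studied.

## References

[1] D. Cheng, J. Li, L. Liu, J. Liu, K. Yu and T. D. Le. Causal query in observational data with hidden variables. arXiv:2001.10269, 2020.

[2] C. Young and K. Holsteen. Model uncertainty and robustness: a computational framework for multimodel analysis. *Sociological Methods & Research* 46, 2017.

[3] J. Pearl and A. Paz. Confounding equivalence in causal inference. *Journal of Causal Inference* 2, 2014. Numbering follows arXiv:1203.3505.

[4] J. Pearl. Comment: understanding Simpson's paradox. *The American Statistician* 68, 2014.

[5] Z. Su and L. Henckel. A robustness test for estimating total effects with covariate adjustment. arXiv:2206.07533, 2022.

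[6] S. Okubo. A multiverse of good and bad controls: candidate causal graphs for interpreting model robustness analysis. arXiv:2609.16618, 2026.

[7] A. Ghosh and D. Rothenhäusler. Which covariates to adjust for? Specification-robust causal inference in observational studies. arXiv:2505.08729, 2025.

[8] D. Entner, P. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.

[9] D. Cheng et al. Towards unique and unbiased causal effect estimation from data with hidden variables. arXiv:2002.10091, 2020.

[10] Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang and K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.

[11] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[12] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*, Chapter 4. Cambridge University Press, 2009.

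[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*, Chapter 3. Morgan Kaufmann, 1988.

[14] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[15] J. Zhang. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research* 9, 2008.

[16] B. van der Zander, M. Liśkiewicz and J. Textor. Constructing separators and adjustment sets in ancestral graphs. *UAI*, 2014.

[17] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.
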